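# When Is Viscosity Needed? An Exact Strong Convergence Criterion for Inertial Tseng and Forward-Backward Methods for Least Squares with Pixelwise Convex Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study least squares problems in $L^2((0,1)^d;\mathbb R^m)$ with a pixelwise convex penalty $\int\varphi(x(s))\,ds$. We solve them by the inertial Tseng and forward-backward methods without a viscosity term, using a constant step size below the reciprocal Lipschitz constant and inertia of Attouch–Cabot type. (1) For every proper lower semicontinuous convex $\varphi$, we decide whether the iterates converge strongly for all bounded linear operators and all data admitting a solution. They do if and only if $\varphi$ is essentially strictly convex with at least quadratic growth, or $\sum_N N^{-3}\log(1/\Delta_N)=\infty$. Here $\Delta_N$ is an explicit measure of the asymmetry of the Moreau envelope of $\varphi$. (2) In all other cases we construct an injective compact operator and data for which, from suitable starting points, the error stays arbitrarily close to its initial size in the limit. (3) For scalar semialgebraic $\varphi$, the series diverges exactly when the second derivative of the Moreau envelope defines a doubling measure. (4) We classify the usual pixelwise penalties of image restoration.

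**Keywords:** Tseng's method; forward-backward algorithm; inertial algorithm; strong convergence; image restoration

## 1. Introduction

Let $H$ and $\mathcal Y$ be real Hilbert spaces, let $K:H\to\mathcal Y$ be bounded and linear, and let $b\in\mathcal Y$. Variational image restoration leads to the problem

$$\min_{x\in H}\ \Phi(x):=F(x)+G(x),\qquad F(x)=\tfrac12\|Kx-b\|^2, \tag{1}$$

where $G$ is proper, convex and lower semicontinuous. It is equivalent to the monotone inclusion $0\in\nabla F(x)+\partial G(x)$.

The forward-backward method of Lions and Mercier [1] iterates the map $\operatorname{prox}_{\lambda G}(I-\lambda\nabla F)$, and Tseng [2] added a second forward step. With inertia, the two methods are built from

$$w_n=x_n+\theta_n(x_n-x_{n-1}),\quad y_n=\operatorname{prox}_{\lambda G}(w_n-\lambda\nabla F(w_n)),\quad s_n=y_n-\lambda(\nabla F(y_n)-\nabla F(w_n)), \tag{2}$$

with $x_{n+1}=y_n$ and $x_{n+1}=s_n$, respectively. The general theory gives only weak convergence [3–5].

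To obtain strong convergence, Kaewyong and Sitthithakerngkiet [6] used the viscosity step

$$x_{n+1}=\alpha_n\nabla h(x_n)+(1-\alpha_n)s_n, \tag{3}$$

where $\nabla h$ is a contraction. They applied it to deblurring with a pixelwise $\ell^1$ penalty and measured the result by the signal-to-noise ratio. On a fixed grid, weak and strong convergence coincide. The distinction matters for the underlying continuous model

$$H=L^2(\Omega;\mathbb R^m),\qquad \Omega=(0,1)^d,\qquad G(x)=\int_\Omega\varphi(x(s))\,ds, \tag{4}$$

where $m$ is the number of color channels. We ask for which penalties $\varphi$ a device such as (3) is needed at all.

Several sufficient conditions for strong convergence are known. Bruck [7] treated gradient flows of even functions, and Okochi [8] weakened evenness to an inequality $\Phi(-cx)\le\Phi(x)$. Visintin [9] showed how strict convexity of an integrand improves weak convergence. Daubechies, Defrise and De Mol [10] and Combettes and Pesquet [11] proved strong convergence of thresholding over an orthonormal basis. Their results concern $\ell^2$ and do not cover (4). For the positive cone, Bauschke and Borwein [12] proved strong convergence of alternating projections with a hyperplane; see [13,14] for further cases.

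In the other direction, Baillon [15], Güler [16] and Hundal [17] gave examples of merely weak convergence. Bauschke and Tung [18] recently gave one for FISTA. These examples use a function or a cone designed for the purpose, so they do not decide the question for a prescribed penalty.

We give a necessary and sufficient condition that applies to every convex $\varphi$. Let

$$\psi(a)=\min_c\{\varphi(c)+\tfrac12|a-c|^2\},\qquad E_a(h)=\psi(a+h)-\psi(a)-\langle\nabla\psi(a),h\rangle,$$

and define

$$\Delta_N=\sup_{a,h\in\mathbb R^m}\frac{E_a(-h/N)-2^NE_a(h)}{1+|a|^2+|h|^2},\qquad \mathcal S(\varphi)=\sum_{N=1}^\infty\frac{\log(1/\Delta_N)}{N^3}, \tag{5}$$

with $\log(1/0)=\infty$. Under Assumption 1 below, Theorems 1 and 2 show that the methods (2) converge strongly for every solvable problem (1), (4) if and only if

- $\varphi$ is essentially strictly convex and grows at least quadratically, or
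- $\mathcal S(\varphi)=\infty$.

The answer is the same for both methods and for all admissible parameters.

The energy estimates we use follow [3–5]. The sufficiency proof starts from Bruck's idea of comparing the iterates with a reflected later iterate, but it needs a weighted sum of many reflections. The necessity proof uses the chain of quarter circles of Baillon and Hundal. The new task there is to force this motion with an arbitrary given penalty, at a cost that matches the sufficient condition exactly.

Section 2 contains preliminaries, Section 3 proves the two theorems, and Section 4 applies them to specific penalties.

## 2. Preliminaries

Throughout, $H$ and $G$ are as in (4), and $\varphi:\mathbb R^m\to(-\infty,\infty]$ is proper, convex and lower semicontinuous. Standard facts of convex analysis are taken from [19]. The letters $c,C$ denote positive constants that may depend on the problem and on the parameters of the method.

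The envelope $\psi$ is convex and differentiable, and both $\operatorname{prox}_\varphi$ and $\nabla\psi=I-\operatorname{prox}_\varphi$ are nonexpansive. Hence $E_a$ is convex, $0\le E_a(h)\le|h|^2/2$, and

$$E_{a+u}(v)=E_a(u+v)-E_a(u)-\langle\nabla E_a(u),v\rangle. \tag{6}$$

It follows that $\Delta_N$ is nonincreasing and $0\le\Delta_N\le1/(2N^2)$. By dyadic summation,

$$\mathcal S(\varphi)=\infty\iff\sum_{l\ge0}4^{-l}\log(1/\Delta_{2^l})=\infty. \tag{7}$$

**Definition 1.** *The penalty $\varphi$ is of **compact type** if $\psi$ is strictly convex and $\liminf_{|a|\to\infty}\psi(a)/|a|^2>0$.*

Since $\psi^*=\varphi^*+|\cdot|^2/2$, this holds exactly when $\varphi$ is strictly convex on every segment in $\operatorname{dom}\partial\varphi$ and $\liminf_{|a|\to\infty}\varphi(a)/|a|^2>0$.

A point $p$ minimizes $\Phi$ if and only if $\xi:=K^*(b-Kp)$ satisfies $\xi(s)\in\partial\varphi(p(s))$ almost everywhere. Equivalently, $p=\operatorname{prox}_\varphi\circ\,a$ with $a:=p+\xi\in H$. For such $p$ and $h\in H$, put

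$$V(h)=\Phi(p+h)-\Phi(p),\qquad W(h)=\tfrac12\|Kh\|^2+\int_\Omega E_{a(s)}(h(s))\,ds.$$

We abbreviate the last integral to $\int E_a(h)$.

**Lemma 1.** *We have $W\le V$ and $W(h)\le C(V(h')+\|h-h'\|^2)$ for all $h,h'\in H$. For every $h\in H$ there is $\hat h\in H$ with*

$$V(\hat h)+\|h-\hat h\|^2\le CW(h). \tag{8}$$

**Proof.** Pointwise on $\Omega$, let $D(v)=\varphi(p+v)-\varphi(p)-\langle\xi,v\rangle\ge0$. Then $V(h)=\frac12\|Kh\|^2+\int D(h)$. Expanding the square in the definition of $\psi$ gives

$$E_a(h)=\min_v\{D(v)+\tfrac12|h-v|^2\}.$$

The minimum is attained at $\hat h=\operatorname{prox}_\varphi(a+h)-p$. All three claims follow because $K$ is bounded. □

## 3. Results

**Assumption 1.**

*A1. The step size satisfies $\lambda>0$ and $\lambda\|K\|^2<1$.*

*A2. $\theta_n=(t_n-1)/t_{n+1}$, where $1\le t_1\le t_2\le\cdots$ and $t_{n+1}^2-t_n^2\le(1-\gamma)t_{n+1}$ for some $\gamma\in(0,1]$.*

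---

**Algorithm 1** Inertial splitting without viscosity

**Initialization:** Choose $x_0,x_1\in H$ and parameters satisfying Assumption 1.

**Iterative Step:** Compute $w_n,y_n,s_n$ by (2). Set $x_{n+1}=s_n$ for all $n$ (Tseng's method), or $x_{n+1}=y_n$ for all $n$ (forward-backward method).

---

**Remark 1.** Condition A2 is of the type used in [5]. It covers:

- every constant $\theta\in[0,1)$, with $t_n=1/(1-\theta)$;
- the FISTA parameters $\theta_n=(n-1)/(n+\alpha)$, $\alpha>2$, of [4], with $t_n=(n+\alpha-1)/\alpha$;
- the choice $\theta_n=(70n-9)/(100n)$ of [6]. Here $t_n=1+\theta_n+\theta_n\theta_{n+1}+\cdots\le10/3$ and $0\le t_{n+1}-t_n\le0.3$.

The adaptive step size of [6], with parameter $\mu\in(0,1)$, stays constant when $\lambda_1\|K\|^2\le\mu$, and then A1 holds.

Let $P=\Phi$ for the forward-backward method. In this case we assume $G(x_1)<\infty$, discarding one iterate if necessary. For Tseng's method let $P$ be the forward-backward envelope [20],

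$$P(w)=\min_y\Big\{\Phi(y)+\frac1{2\lambda}\langle(I-\lambda K^*K)(y-w),y-w\rangle\Big\}.$$

In both cases $P\le\Phi$ is convex and lower semicontinuous, with the same minimum and minimizers as $\Phi$. Fix a minimizer $p$ and write

$$d_n=x_n-x_{n-1},\quad X_n=x_n-p+(t_n-1)d_n,\quad \tau_n=\lambda t_{n+1},\quad T_n=\tau_1+\dots+\tau_n,$$

$$P_n=P(x_n)-\Phi(p),\qquad \pi_n=2\lambda t_n^2P_n,\qquad \varepsilon_n=\pi_n+t_n^2\|d_n\|^2.$$

Lemma 1 gives $P_n\ge cW(x_n-p)$. Condition A2 gives $t_{n+1}\le t_n+1$ and $t_{n+1}^2\le CT_n$.

**Lemma 2.** *For all $z\in H$,*

$$\|X_{n+1}-z\|^2+\pi_{n+1}\le\|X_n-z\|^2+\pi_n+2\tau_n(V(z)-\gamma P_n). \tag{9}$$

*Moreover,*

$$\sup_n\|X_n\|^2+\sum_n\tau_nP_n+\sum_n\varepsilon_n/t_n\le C(\|X_1\|^2+\varepsilon_1). \tag{10}$$

*Finally, $\varepsilon_n\to0$, $\|x_n-p\|$ converges, and $x_n$ converges weakly to a minimizer.*

**Proof.** Both methods satisfy, for all $v\in H$,

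$$2\lambda P(x_{n+1})+\|x_{n+1}-v\|^2\le2\lambda P(v)+\|w_n-v\|^2. \tag{11}$$

For the forward-backward method this is the standard inequality of [3, Lemma 2.3]. For Tseng's method, the minimum defining $P(w_n)$ is attained at $y_n$. Keeping $y=y_n$ gives

$$P(v)\le P(w_n)+\langle g,v-w_n\rangle+\frac{\|v-w_n\|^2}{2\lambda},\qquad g=\frac{(I-\lambda K^*K)(w_n-y_n)}{\lambda}.$$

Thus $g=\nabla P(w_n)$ and $x_{n+1}=w_n-\lambda g$, and (11) follows by convexity.

Take $v=(1-1/t_{n+1})x_n+(p+z)/t_{n+1}$ in (11) and multiply by $t_{n+1}^2$. Convexity of $P$ and the inequality $t_{n+1}^2-t_{n+1}\le t_n^2-\gamma t_{n+1}$ give (9). Taking $v=x_n$ instead gives

$$\varepsilon_{n+1}+t_n\|d_n\|^2\le\varepsilon_n+2\tau_nP_n.$$

Together with (9) at $z=0$, this proves (10) and shows that $\varepsilon_n$ converges. Its limit is zero because $\sum1/t_n=\infty$.

Hence $X_n-(x_n-p)\to0$ and $P_n\to0$. By (9), $\|x_n-p\|$ converges for every minimizer $p$. Every weak cluster point is a minimizer, so Opial's lemma applies. □

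The next lemma allows reflected vectors to be added one at a time, with a controlled increase in energy.

**Lemma 3.** *Let $Q_a(u)=\langle\nabla E_a(u),u\rangle\ge E_a(u)$. For all $a,u,h\in\mathbb R^m$ and $N\ge1$,*

$$Q_a\Big(u-\frac h{N+1}\Big)\le32^N\Big(Q_a(u)+E_a(h)+\Delta_N(1+|a|^2+|u|^2+|h|^2)\Big).$$

**Proof.** Denote the last bracket by $S$. Put $\nu=\nabla E_a(u)$ and $v=h-u$. Convexity and (5) give

$$-\langle\nu,h\rangle\le N\big(Q_a(u)+E_a(-h/N)\big)\le N2^NS,$$

so $-\langle\nu,v\rangle\le4^NS$. By (6), $E_{a+u}(v)\le2\cdot4^NS$.

Now apply (5) at the base point $a+u$ to obtain $E_{a+u}(-v/N)\le(2\cdot8^N+4)S$. A second use of (6) gives

$$E_a(u-v/N)\le(2\cdot8^N+5+4^N)S\le4\cdot8^NS.$$

For $u'=u-h/(N+1)$ we have $u-v/N=(1+1/N)u'$. By convexity,

$$Q_a(u')\le NE_a((1+1/N)u')\le4N8^NS\le32^NS.\qquad□$$

**Lemma 4.** *There are subsequences $A_i=X_{m_i}$ and $Y_i=x_{m_i}-p$, defined for all large $i$, and summable numbers $r_i\ge0$ such that*

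$$2^iW(Y_i)+\|A_i-Y_i\|^2+\|A_{i+1}-A_i\|^2\le r_i, \tag{12}$$

$$\|A_{i+1}\|^2-\|A_i\|^2-2\langle A_{i+1}-A_i,z\rangle\le r_i+C2^iW(z)\qquad(z\in H). \tag{13}$$

**Proof.** We have $T_n\to\infty$, and $\tau_n/T_n\to0$ because $t_{n+1}^2\le CT_n$. So for large $i$, the sum of $\tau_n$ over $\{n:2^i\le T_n<2^{i+1}\}$ is at least $2^{i-1}$.

By (10), $\sum_n\tau_n(P_n+\varepsilon_n/T_n)<\infty$. We can therefore choose $m_i$ in this block so that $r_i':=2^iP_{m_i}+\varepsilon_{m_i}$ is summable. The first two terms of (12) are at most $Cr_i'$.

Summing (9) from $m_i$ to $m_{i+1}-1$ gives

$$\|A_{i+1}-z\|^2\le\|A_i-z\|^2+r_i'+2^{i+3}V(z). \tag{14}$$

Taking $z=\hat Y_i$ from (8) yields $\|A_{i+1}-A_i\|^2\le Cr_i'$. For a general $z$, apply (14) to $\hat z$ and use

$$2|\langle A_{i+1}-A_i,z-\hat z\rangle|\le Cr_i'+CW(z).$$

This proves the lemma with $r_i=Cr_i'$. □

**Theorem 1.** *Suppose that $\varphi$ is of compact type or that $\mathcal S(\varphi)=\infty$. Let $K$ and $b$ be such that (1) has a solution. Then every sequence generated by Algorithm 1 converges strongly to a solution.*

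**Proof.** Let $p$ be the weak limit and $R=\lim\|x_n-p\|$. We show that $R=0$.

**Case 1.** Let $\varphi$ be of compact type, and put $h_n=x_n-p$. Since $W(h_n)\to0$, a subsequence satisfies $E_a(h_n)\to0$ in $L^1$ and almost everywhere. Each $E_{a(s)}$ is convex on $\mathbb R^m$ with unique minimizer $0$, so $h_n\to0$ almost everywhere along this subsequence. Quadratic growth gives

$$|h_n|^2\le C(E_a(h_n)+1+|a|^2).$$

Vitali's theorem now shows that $R=0$.

**Case 2.** Let $\mathcal S(\varphi)=\infty$.

**Step 1.** We construct positive integers $N_j$ and $I_j=6(N_1+\dots+N_j)$, with $I_0=0$, such that

$$\Delta_{N_j}\le4^{-I_j},\qquad\sum_j1/N_j=\infty. \tag{15}$$

Let $L_l=\frac12\log_2(1/\Delta_{2^l})$. Choose $N_j=2^l$ with the least $l\ge0$ for which $I_{j-1}+6\cdot2^l\le L_l$. Such an $l$ exists by (7), and $N_j$ is nondecreasing.

If $N_j$ is bounded, (15) is clear. Otherwise, for each $l$, consider the first $j$ with $N_j>2^l$. Minimality gives

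$$L_l<6\Big(2^l+\sum_{N_j\le2^l}N_j\Big).$$

Hence $\sum_l4^{-l}L_l\le12+8\sum_j1/N_j$, and (15) follows from (7).

**Step 2.** Put $\omega_j=1/(N_j+1)$. For a large $j_0$, choose $j_1\ge j_0$ with $1\le\sum_{j=j_0}^{j_1}\omega_j\le2$. Define

$$u_{j_1+1}=0,\qquad u_j=u_{j+1}-\omega_jY_{I_j}\quad(j_0\le j\le j_1).$$

These vectors are bounded independently of $j_0$. Let $\mathcal Q(u)=\|Ku\|^2+\int Q_a(u)\ge W(u)$. Integrating Lemma 3, and using the triangle inequality for the term in $K$, gives

$$\mathcal Q(u_j)\le32^{N_j}\big(\mathcal Q(u_{j+1})+W(Y_{I_j})+C\Delta_{N_j}\big).$$

By (12) and (15), the numbers $\sigma_j=2^{I_{j-1}}\mathcal Q(u_j)$ satisfy

$$\sigma_j\le\tfrac12\big(\sigma_{j+1}+r_{I_j}+C2^{-I_j}\big).$$

Therefore $\sum_{j=j_0}^{j_1}\sigma_j\to0$ as $j_0\to\infty$.

**Step 3.** Fix a large $i_0$, and take $j_0$ with $I_{j_0-1}>i_0$. For $i_0\le i<I_{j_1-1}$, apply (13) with $z=u_j$, where $j\ge j_0$ is the least index with $I_{j-1}>i$. Summing over $i$ and exchanging the two sums gives

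$$\|A_{I_{j_1-1}}\|^2-\|A_{i_0}\|^2+2\sum_{j=j_0}^{j_1}\omega_j\langle A_{I_{j-1}}-A_{i_0},Y_{I_j}\rangle\le\sum_{i\ge i_0}r_i+C\sum_{j=j_0}^{j_1}\sigma_j. \tag{16}$$

By (12) and the Cauchy–Schwarz inequality,

$$\omega_j\|A_{I_{j-1}}-Y_{I_j}\|^2\le6\sum_{i=I_{j-1}}^{I_j}r_i.$$

The sum of these terms over $j\ge j_0$ tends to zero as $j_0\to\infty$. Also $\|A_i\|\to R$, $\|Y_i\|\to R$ and $Y_i\rightharpoonup0$. Expanding $2\langle A_{I_{j-1}},Y_{I_j}\rangle$ by polarization and letting $j_0\to\infty$ in (16), we obtain

$$3R^2-\|A_{i_0}\|^2\le\sum_{i\ge i_0}r_i.$$

Letting $i_0\to\infty$ gives $R=0$. □

For the converse, we extract one ingredient from the failure of each hypothesis of Theorem 1.

**Lemma 5.** *If $\Delta_N>0$, there are $a,h,\nu\in\mathbb R^m$ and $\ell>0$ with*

$$E_a(h)\le2^{-N}\ell,\qquad E_a^*(\nu)\le\ell,\qquad\langle\nu,h\rangle=-N\ell,\qquad1+|a|^2+|h|^2\le2\ell/\Delta_N.$$

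*In particular, $|\nu|^2\le2\ell$.*

**Proof.** Choose $a,h$ for which the quotient in (5) is at least $\Delta_N/2$, and put $\ell=E_a(-h/N)$. This gives the first and last inequalities.

Let $\nu_0=\nabla E_a(-h/N)$ and $\ell_0=\langle\nu_0,-h/N\rangle\ge\ell$, and take $\nu=(\ell/\ell_0)\nu_0$. Then $\langle\nu,h\rangle=-N\ell$. Since $E_a^*(0)=0$ and $E_a^*(\nu_0)=\ell_0-\ell$, convexity gives $E_a^*(\nu)\le\ell$. Finally, $E_a^*\ge|\cdot|^2/2$. □

**Lemma 6.** *Suppose that $\varphi$ is not of compact type, and let $\Omega_0=\{s\in\Omega:s_1<1/2\}$. There are $a_0\in\mathbb R^m$ and $\rho\in(0,1/2]$ with the following property. For any positive numbers $\delta_k$, there is an orthonormal sequence $(e_k)$ in $H$, supported in $\Omega_0$, with*

$$\Big|\int e_k\Big|\le\delta_k,\qquad\int E_{a_0}(\alpha e_k+\alpha'e_{k+1})\le\delta_k+\delta_{k+1}\quad(0\le\alpha,\alpha'\le\rho).$$

**Proof.** Suppose first that $\psi$ is affine on a segment $[a_0-u,a_0+u]$ with $u\ne0$. Let $e_k$ be $\sqrt2\,u/|u|$ times the $k$th Rademacher function on $\Omega_0$, and take $\rho=\min\{1/2,|u|/3\}$. Both integrals vanish.

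Otherwise there are vectors $v_k$ with $|v_k|\to\infty$ and $E_0(v_k)/|v_k|^2\to0$. Passing to a subsequence, we make this convergence as fast as needed. Let $e_k$ equal $v_k$ on disjoint subsets of $\Omega_0$ of measure $|v_k|^{-2}$, and zero elsewhere. Take $a_0=0$ and $\rho=1/2$. □

**Theorem 2.** *Suppose that $\varphi$ is not of compact type and that $\mathcal S(\varphi)<\infty$. Then there are an injective compact operator $K$, of arbitrarily small norm, and data $b$ such that (1) has a unique solution $p$ with the following property. For either method in Algorithm 1, any parameters satisfying Assumption 1, and any $\epsilon\in(0,1)$, some starting point $x_0=x_1\ne p$ gives*

$$x_n\rightharpoonup p,\qquad\lim_{n\to\infty}\|x_n-p\|\ge(1-\epsilon)\|x_1-p\|.$$

**Proof. Step 1.** We construct a polygonal path. Put

$$\Lambda_l=10\cdot2^l+4\log_2(1/\Delta_{2^{l+2}}).$$

Divide the integers $j\ge\lceil\Lambda_0\rceil$ into consecutive intervals, called stages. For $l=0,1,\dots$ in turn, use $\lceil2^{-l}\Lambda_{l+1}\rceil$ stages of length $2^l$. Let $J_j$ be the length of the stage containing $j$.

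Lengths are nondecreasing and at most double from one stage to the next. By construction and (7),

$$j\ge10J_j,\qquad\Delta_{4J_j}\ge2^{-j/4},\qquad\sum_jJ_j^{-2}=\sum_l2^{-l}\lceil2^{-l}\Lambda_{l+1}\rceil<\infty. \tag{17}$$

Take $a_0,\rho,e_k$ from Lemma 6. If $j$ has position $r\in\{0,\dots,J_j-1\}$ in stage $k$, put

$$f_j=\rho\Big(\cos\frac{\pi r}{2J_j}\,e_k+\sin\frac{\pi r}{2J_j}\,e_{k+1}\Big),\qquad q_j=J_j(f_{j+1}-f_j).$$

Then $\|q_j\|\le1$. Each $e_k$ occurs in only finitely many $f_j$, so we can choose the $\delta_k$ to ensure

$$\int E_{a_0}(f_j)+\Big|\int f_j\Big|^2\le2^{-j}J_j^{-2}. \tag{18}$$

The numbers $\alpha_{ij}=\langle q_i,f_j\rangle$ have two properties.

(a) If $i<j$, then $0\le\alpha_{ij}\le1$, and $\alpha_{ij}=0$ unless $i$ belongs to the stage of $j$ or the preceding one. In those two stages, $j-i\le3J_i$ and $i\ge j-2J_j\ge4j/5$.

(b) If $i\ge j$, then $|\alpha_{ij}|\le(i-j+1)/J_j$.

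Property (a) follows because $q_i$ points along the forward tangent to its quarter circle at the middle angle of step $i$. Property (b) follows from $q_i\perp f_i+f_{i+1}$ and $\|f_{i+1}-f_i\|\le1/J_i$.

**Step 2.** We construct the solution. For each $j$, take $a,h,\nu,\ell$ from Lemma 5 with $N=4J_j$, and put $\eta_j=2^{-j}/(J_j^2\ell)$. By (17),

$$\eta_j(1+|a|^2+|h|^2)\le2\cdot2^{-3j/4}.$$

As $j\ge10$, there are disjoint sets $S_j\subset\Omega\setminus\Omega_0$ of measure $\eta_j$. Set $h_j=\frac14h1_{S_j}$ and $\nu_j=\nu1_{S_j}$.

From now on, $a\in H$ denotes the function equal to the chosen base point on each $S_j$, and to $a_0$ elsewhere. Put $p=\operatorname{prox}_\varphi\circ\,a$ and $\xi=a-p$. Then $|\xi|\le C(1+|a|)$ pointwise, and

$$\int E_a(h_j)\le2^{-j-4J_j}J_j^{-2},\qquad\int E_a^*(\nu_j)\le2^{-j}J_j^{-2},\qquad\langle\nu_j,h_j\rangle=-2^{-j}J_j^{-1}, \tag{19}$$

$$\|\nu_j\|^2\le2^{1-j}J_j^{-2},\qquad\|h_j\|^2+|\langle\xi,h_j\rangle|\le C2^{-3j/4}. \tag{20}$$

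Define

$$z_j=f_j+\sum_{i<j}\alpha_{ij}h_i,\qquad g_j=q_j+2^jJ_j\nu_j.$$

Since the relevant supports are disjoint, (19) gives

$$\langle g_i,z_j\rangle=0\quad(i<j),\qquad\langle g_i,z_j\rangle=\alpha_{ij}\quad(i\ge j). \tag{21}$$

**Step 3.** We construct the operator. Fix $c_*\in(0,1]$. Choose $c_j\in(0,c_*]$ with $c_j\to0$ so that $\beta_j=2/(c_jJ_j^2)$ is summable.

Extend the orthonormal family $\{e_k\}\cup\{h_j/\|h_j\|\}$ to an orthonormal basis of $H$. Each basis vector is orthogonal to all but finitely many $z_j$. Hence there is an injective compact operator $K_0$, diagonal in this basis, with $\|K_0\|\le c_*$ and $\|K_0z_j\|^2\le2^{-j}J_j^{-2}$ for all $j$.

With $\mathcal Y=\ell^2\oplus\mathbb R\oplus H$, set

$$Kh=\Big(\big(\sqrt{c_j2^{-j}}\,\langle g_j,h\rangle\big)_j,\ c_*\langle\xi,h\rangle,\ K_0h\Big),\qquad b=Kp+(0,1/c_*,0).$$

The part of the first component involving $q_j$ is Hilbert–Schmidt. The remaining rows are orthogonal, with squared norms at most $2c_j$. Thus $K$ is compact and injective, and $\|K\|\le C\sqrt{c_*}$ with $C$ independent of $c_*$. Since $K^*(b-Kp)=\xi$, the point $p$ is the unique minimizer.

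**Step 4.** We prove that

$$W(z_j)\le C2^{-j}J_j^{-2}. \tag{22}$$

By (21) and (b),

$$\sum_ic_i2^{-i}\langle g_i,z_j\rangle^2\le2^{-j}J_j^{-2}\sum_{r\ge0}(r+1)^22^{-r}.$$

By (a) and (20), $|\langle\xi,z_j-f_j\rangle|\le C2^{-3j/5}$. Its square is at most $C2^{-j}J_j^{-2}$ because $j\ge10J_j$. The term $\langle\xi,f_j\rangle^2$ is controlled by (18), since $\xi$ is constant on $\Omega_0$.

Finally, each $i<j$ with $\alpha_{ij}\ne0$ contributes at most $2^{-j}2^{-J_i}J_i^{-2}$ to $\int E_a(z_j)$, by (a), (19) and convexity. These indices lie in two stages, so their total contribution is at most $5\cdot2^{-j}J_j^{-2}$. With (18) and the choice of $K_0$, this proves (22).

Properties (a) and (20) also give $\|z_j-f_j\|\le C2^{-3j/10}$. By (8), we obtain points $\hat z_j$ with

$$V(\hat z_j)\le C2^{-j}J_j^{-2},\qquad\sum_j\|\hat z_j-f_j\|<\infty. \tag{23}$$

Next put

$$\zeta_j=2^{-j}(f_j-f_{j+1})=-2^{-j}J_j^{-1}g_j+\nu_j.$$

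Apply Young's inequality to the first term. Apply the pointwise Fenchel–Young inequality and (19) to the second. This gives

$$\langle\zeta_j,h\rangle\le W(h)+2^{-j}\beta_j\quad(h\in H),\qquad\|\zeta_j\|\le2^{-j}J_j^{-1}. \tag{24}$$

**Step 5.** We show that the iterates follow the path. Fix the method and its parameters, and choose $\gamma_0\in(0,1]$ such that $\gamma(P(x)-\Phi(p))\ge\gamma_0W(x-p)$ for all $x$. Start at $x_0=x_1=p+\hat z_{j_0}$. Below, constants are independent of $j_0$, and $o(1)$ refers to $j_0\to\infty$, uniformly in $n$.

Let $f(t)$ and $Z(t)$, $t\ge0$, be the piecewise linear paths through $(f_j)_{j\ge j_0}$ and $(\hat z_j)_{j\ge j_0}$. Their $j$th segments take time $2^j/\gamma_0$. Write $j(t)$ for the current segment, so that $f'(t)=-\gamma_0\zeta_{j(t)}$.

By (23), the supremum norm and the total variation of $Z-f$ are $o(1)$. Consequently $\|Z(t)\|=\rho+o(1)$ uniformly in $t$.

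Put $T_0=0$, $Z_n=Z(T_{n-1})$ and $j_n=j(T_{n-1})$. Then $X_1=Z_1$ and $\pi_1=o(1)$. We have the identity

$$\|X_{n+1}-Z_{n+1}\|^2-\|X_{n+1}-Z_n\|^2=\|Z_{n+1}\|^2-\|Z_n\|^2+2\langle X_{n+1},Z_n-Z_{n+1}\rangle.$$

Since $X_{n+1}=x_n-p+t_{n+1}d_{n+1}$, (24) gives

$$\langle X_{n+1},\zeta_j\rangle\le W(x_n-p)+2^{-j}\beta_j+t_{n+1}\|d_{n+1}\|\,2^{-j}J_j^{-1}.$$

Combine these two relations with (9) at $z=Z_n$. The terms containing $W(x_n-p)$ cancel. By (10), $X_n$ is uniformly bounded, so the variation of $Z-f$ contributes $o(1)$ in total. Summing over $n$ yields

$$\sup_n\|X_n-Z_n\|^2\le o(1)+2\sum_n\tau_nV(Z_n)+2\sum_{j\ge j_0}\beta_j+2\sum_n\tau_nt_{n+1}\|d_{n+1}\|\,2^{-j_n}J_{j_n}^{-1}. \tag{25}$$

Because $T_n\le C(1+T_{n-1})$, we have $T_n\le C2^{j_n}$. Therefore

$$\sum_{n:\,j_n=j}\tau_n\le C2^j,\qquad\tau_nt_{n+1}\le C2^{j_n}.$$

By (23) and convexity, the first sum in (25) is at most $C\sum_{j\ge j_0}J_j^{-2}$. By the Cauchy–Schwarz inequality and (10), the last sum is at most

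$$\Big(\sum_nt_{n+1}\|d_{n+1}\|^2\Big)^{1/2}\Big(\sum_n\tau_n^2t_{n+1}4^{-j_n}J_{j_n}^{-2}\Big)^{1/2}\le C\Big(\sum_{j\ge j_0}J_j^{-2}\Big)^{1/2}.$$

Thus the right side of (25) is $o(1)$. Lemma 2 now gives $x_n\rightharpoonup p$ and

$$\lim_n\|x_n-p\|=\lim_n\|X_n\|=\rho+o(1),$$

while $\|x_1-p\|=\rho+o(1)$. Taking $j_0$ large completes the proof. □

## 4. Applications

Call $\varphi$ **safe** if Algorithm 1 converges strongly for every solvable problem (1), (4). By Theorems 1 and 2, $\varphi$ is safe exactly when it is of compact type or $\mathcal S(\varphi)=\infty$.

Call $\varphi$ **balanced** if $E_a(-h)\le CE_a(h)$ for all $a,h$, with one constant $C$. For $m=1$, let $\mu$ be the measure with density $\psi''$. It is **doubling** if $\mu(2I)\le C\mu(I)$ for all bounded intervals $I$, where $2I$ is the concentric interval of twice the length.

**Corollary 1.** *Every balanced penalty is safe. A semialgebraic penalty is safe if and only if it is balanced or of compact type. For $m=1$, a penalty is balanced if and only if $\mu$ is doubling.*

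**Proof.** If $\varphi$ is balanced, then $\Delta_N=0$ for large $N$, so $\mathcal S(\varphi)=\infty$. Conversely, if some $\Delta_N$ vanishes, then $2(N+1)$ applications of Lemma 3, starting from $u=0$, give

$$E_a(-2h)\le CE_a(h). \tag{26}$$

In particular, $\varphi$ is balanced.

Let $\varphi$ be semialgebraic and not balanced. The function

$$\delta(\kappa)=\sup_{a,h}\frac{E_a(-\kappa h)-E_a(h)}{1+|a|^2+|h|^2},\qquad0<\kappa\le1,$$

is semialgebraic. It is positive, since $\delta(\kappa)=0$ would imply $\Delta_N=0$ for $N\ge1/\kappa$. A positive semialgebraic function is bounded below by a power of $\kappa$ near zero [21]. Convexity gives $\Delta_N\ge2^N\delta(2^{-N}/N)$. Hence $\log(1/\Delta_N)=O(N)$ and $\mathcal S(\varphi)<\infty$.

For $m=1$ and $h>0$,

$$\tfrac h2\,\mu[a,a+h/2]\le E_a(h)\le h\,\mu[a,a+h],$$

and the same bounds hold to the left of $a$. Thus doubling implies balance. Conversely, (26) shows that adjacent intervals of equal length have comparable measure, which implies doubling. □

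**Example 1.** *The following penalties are not safe.*

(i) *The absolute value, and the Euclidean norm on $\mathbb R^m$.* The first is the continuous version of the penalty in [6]. For a unit vector $u$, we have $E_u(u)=0$ and $E_u(-u/N)=1/(2N^2)$. So $\psi$ is not strictly convex, and $\Delta_N\ge cN^{-2}$.

(ii) *The indicator of any nonempty closed convex set that is not affine.* This includes nonnegativity and box constraints. Take $a$ on the relative boundary and $a+h$ in the relative interior. Then $E_a(h)=0$, while a supporting hyperplane gives $E_a(-h/N)\ge cN^{-2}$.

(iii) *Any scalar penalty with domain in $[0,\infty)$ and $\varphi(s)=o(s^2)$ as $s\to\infty$.* Examples are the entropies $s\log s$ and $-\log s$, and $s^q$ on $[0,\infty)$ with $1\le q<2$. Here $E_0(s)=o(s^2)$ and $E_0(-s/N)\ge s^2/(2N^2)-O(s)$, so $\Delta_N=1/(2N^2)$.

(iv) *The Huber penalty and $\sqrt{1+s^2}$.* They are semialgebraic with linear growth. Their measures $\mu$ are finite and nonzero, hence not doubling.

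**Example 2.** *The penalties $|s|^q$ and $|s|+|s|^q$ are safe for every $q>1$.* For $q\ge2$ they are of compact type. For $1<q<2$, the density $\psi''(a)$ is comparable to $(1+|a|)^{q-2}$, which is a doubling weight. By Example 1(iii), adding a nonnegativity constraint destroys safety when $q<2$.

The last example shows that the series in (5) cannot be replaced by the balance condition.

**Example 3.** For $0<\beta<1$, let $\psi$ be even with

$$\psi''(s)=(e+|s|)^{-1}\exp\big(-\log^\beta(e+|s|)\big).$$

Since $0<\psi''<1$, this is the Moreau envelope of the convex penalty $\varphi=(\psi^*-|\cdot|^2/2)^*$. It has linear growth, so it is not of compact type. *This penalty is never balanced, and it is safe exactly when $\beta\le1/2$.*

It suffices to show that $\log(1/\Delta_N)$ is comparable to $N^{1/\beta}$ for large $N$. Choose $a>0$ with $\log^\beta(e+a)=3N$, and put $h=2Na$. Then $E_a(-h/N)\ge ca$ and $E_a(h)\le4N^2ae^{-3N}$. Hence $\Delta_N\ge c/(N^2a)$.

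For the reverse bound, suppose first that $|h|\le1$ or $|a|\ge4|h|$. Then $\psi''$ varies by a bounded factor on $[a-|h|,a+|h|]$, so these pairs give no positive contribution to (5) for large $N$. For all other pairs,

$$E_a(-h/N)\le C|h|,\qquad E_a(h)\ge c|h|\exp\big(-\log^\beta(e+5|h|)\big).$$

The quotient in (5) is then at most $C/|h|$, and it is positive only if $\log|h|\ge cN^{1/\beta}$. This proves the claim.

## 5. Conclusions

For least squares with a pixelwise convex penalty in $L^2$, we determined exactly when the inertial Tseng and forward-backward methods converge strongly without viscosity, under Assumption 1. For safe penalties, no modification is needed. For all others, including soft thresholding, some compact linear problem and starting point leave the error almost unchanged in the limit. A modification such as (3) is then needed for a general strong convergence guarantee.

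The operator in Theorem 2 depends on the penalty and has infinite rank, so the theorem does not decide convergence for a prescribed blur kernel. Our analysis also leaves out the limiting inertia $\gamma=0$ of the original FISTA and step sizes that violate A1.
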